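# The Price of Stepwise Alignment: Tight Bounds for Monotone Stages under Estimation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepwise alignment trains a language model on one metric at a time. The guarantees of SACPO (Wachi et al., 2024) for this approach contain a factor exponential in $1/\beta$, where $\beta$ is the KL coefficient. We determine how much can be gained by redesigning the stages. We allow any number of stages, each reweighting the current policy by a nondecreasing function of one given estimated metric. Suppose there are $n$ safety constraints with multipliers at most one, the optimal policy has density ratio at most $C$, and the estimation error is bounded with mean square $\delta^2$. For $\beta\log C\le1/16$ and small $\delta$, the exponential factor is unavoidable for a single run, even when $n=1$. Mixing runs reduces it, in the Lagrangian gap, to its Taylor polynomial of degree $n$, and no further up to constants in the value and in $\beta$. For sufficiently small $\beta$, the optimal worst-case sum of suboptimality and constraint violation for mixtures is, up to universal constants,
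$$\frac{C^{1/(n+1)}-1}{\delta^{-2/(n+1)}-1}.$$
Mixtures thus match joint alignment with one safety constraint and have a strictly worse rate with two or more.

## 1 Introduction

A deployed language model has to be helpful while meeting requirements on harmlessness, privacy, bias and other metrics. Each metric is learned from its own feedback, and each learned metric is wrong on some responses. An alignment method must improve all of them without concentrating on those responses.

SACPO [1] handles the metrics one after another. Under reverse KL regularization, each stage multiplies the policy by the exponential of one metric, so the stages compose to the joint optimum. The same exponential appears in the error analysis. Theorems 2 and 3 of [1] bound suboptimality and safety violation using a factor $\exp(2\widehat\Gamma/\beta)$, where $\widehat\Gamma$ bounds the estimation error.

For a single reward, $\chi^2$ regularization removes such factors [2, 3]. However, Remark 1 of [1] points out that the composition argument is specific to reverse KL. This leaves open whether alignment can be both stepwise and robust to estimation error.

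**Our contributions.** We answer this question for all pipelines whose stages are monotone reweightings by one estimated metric. The class includes $f$-divergence updates, best-of-$N$ selection and threshold filtering, in any order and with any tuning.

- We characterize the joint policies that mixtures of stepwise runs can always reproduce (Theorem 1). For an $\alpha$-divergence with $\alpha>1$, the condition is $\alpha\le1+1/n$.
- We prove upper and lower bounds for mixtures (Theorems 2 and 3). For fixed $n$ and small $\beta$, error $\epsilon$ is attainable exactly when $C\delta^2\lesssim\epsilon^{n+1}$. Joint alignment needs only $C\delta^2\lesssim\epsilon^2$.
- We show that a single run cannot avoid an exponential factor in $1/\beta$ once its gap must be below a small multiple of $\beta$ (Theorem 4).

Each lower bound exhibits one instance on which *every* policy in the class fails. The bounds therefore hold even if the stages are tuned with knowledge of the true metrics.

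## 2 Preliminaries

### 2.1 Alignment with an Inaccurate Reward

Maximizing a reward $f$ under an $f$-divergence penalty gives a policy of the form $\pi_{\rm ref}\,\varphi(f-\tau(x))$, where the *link* $\varphi$ is nondecreasing [4]. Reverse KL has an exponential link, which underlies DPO [5].

**Robust links.** Huang et al. [2] combine KL and $\chi^2$ penalties to obtain guarantees that depend only on coverage of the comparator. For one unregularized reward, Huang et al. [3] show that the optimal regret is of order $\sqrt C\delta$, with an averaged notion of coverage. We adopt their model of a given estimate with small mean squared error. Hsu et al. [6] and Zhang et al. [7] study power links for heavy-tailed rewards. These works reweight by one scalar score, so the restriction studied here does not arise.

### 2.2 Alignment with Several Metrics

**Constraints.** Latham and Moharrami [8] give finite-sample bounds for a dual method with linear rewards and full feature coverage, where estimation errors are uniformly small. We allow large errors on rare responses.

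**Composition.** Wang et al. [9] transform each reward monotonically before summing, in order to reduce reward hacking. The resulting policy belongs to the class we study. Holliday et al. [10] treat commutativity of alignment updates as an axiom. We know of no earlier lower bound on the robustness of general stepwise pipelines.

### 2.3 Multiply Monotone Functions

Let $\Delta_d\varphi(s)=\varphi(s+d)-\varphi(s)$. We call $\varphi:\mathbb R\to[0,\infty)$ *$m$-monotone* if $\Delta_{d_1}\cdots\Delta_{d_j}\varphi\ge0$ for all $j\le m$ and all positive steps. Up to reflection, these are the functions studied by Williamson [11]. McNeil and Nešlehová [12] relate them to orthant probabilities of uniform distributions on simplices. That theory is the source of the idea behind Theorem 1 and of the geometry of our hard instance.

## 3 Problem Formulation

The prompt and response spaces are finite. The prompt distribution $\rho$ and the reference policy $\pi_{\rm ref}$ have full support. We write $\mathbb E_\pi$ for expectation over $x\sim\rho$ and $y\sim\pi(\cdot\mid x)$, $\mathbb E_{\rm ref}$ for $\mathbb E_{\pi_{\rm ref}}$, and $w_\pi=\pi/\pi_{\rm ref}$. KL divergences are averaged over $\rho$.

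There are $m=n+1\ge2$ metrics: a reward $f_0$ and safety functions $f_1,\dots,f_n$. For $\beta>0$, the problem of [1, Appendix B] is
$$\max_\pi\ R(\pi):=\mathbb E_\pi f_0-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})\quad\text{subject to}\quad G_i(\pi):=\mathbb E_\pi f_i\ge b_i\quad(1\le i\le n).$$

**Assumption 1 (Slater condition and scale).** Some policy satisfies all constraints strictly, and there are optimal multipliers with $\lambda_i^\star\le1$.

The bound on the multipliers fixes the units of the safety functions. By strong duality, the optimum is $\pi^\star\propto\pi_{\rm ref}\,e^{h/\beta}$, where $h=f_0+\sum_{i\ge1}\lambda_i^\star f_i$.

**Assumption 2 (Coverage and accuracy).** We have $w_{\pi^\star}\le C$. We are given estimates $\widehat f_0,\dots,\widehat f_n$ whose total error $U=\sum_{i=0}^n|\widehat f_i-f_i|$ satisfies $U\le1$ and $\mathbb E_{\rm ref}U^2\le\delta^2$.

Throughout, $8\le C\le\delta^{-2}$, and an *instance* satisfies both assumptions. Hats denote quantities computed from the estimates. We measure performance by
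$$\mathrm{Err}(\pi)=[R(\pi^\star)-R(\pi)]_++\sum_{i=1}^n[b_i-G_i(\pi)]_+$$
and by the Lagrangian gap
$$\mathrm{Gap}(\pi)=R(\pi^\star)-R(\pi)+\sum_{i=1}^n\lambda_i^\star\bigl(b_i-G_i(\pi)\bigr).$$
Complementary slackness and the form of $\pi^\star$ give
$$\beta\,\mathrm{KL}(\pi\|\pi^\star)=\mathrm{Gap}(\pi)\le\mathrm{Err}(\pi).$$

**Definition 1 (Stepwise policies).** A *stage* multiplies the current policy by a nonnegative, nondecreasing function of one estimate $\widehat f_i(x,y)$ and renormalizes. The function may depend on $x$. Let $\Pi_{\rm step}$ be the set of policies reachable from $\pi_{\rm ref}$ in finitely many stages. These are the policies
$$\pi(y\mid x)\propto\pi_{\rm ref}(y\mid x)\prod_{i=0}^nA_i\bigl(x,\widehat f_i(x,y)\bigr)$$
with each $A_i(x,\cdot)$ nonnegative and nondecreasing. Let $\Pi_{\rm mix}$ be the convex hull of $\Pi_{\rm step}$.

**Example scenarios.** The policy analyzed in [1] has exponential $A_i$. An $f$-divergence update against the previous checkpoint is a stage. So are best-of-$N$ selection on one metric, a KL update with a clipped reward, and quantilization [13]. Response-level geometric averages of stepwise policies remain in $\Pi_{\rm step}$. Routing each query to a randomly chosen run gives $\Pi_{\rm mix}$.

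## 4 Stepwise Alignment Beyond Reverse KL

### 4.1 Which Joint Policies Can Be Obtained Stepwise

Once runs can be mixed, threshold stages suffice.

**Lemma 1 (Threshold representation).** A policy $\pi$ is in $\Pi_{\rm mix}$ if and only if, for each $x$, $w_\pi(x,\cdot)$ is a nonnegative combination of indicators $\mathbf 1\{\widehat f_i(x,\cdot)\ge t_i\text{ for all }i\}$. In particular, $\Pi_{\rm mix}$ is a polytope.

**Theorem 1 (Stepwise links).** Let $\varphi:\mathbb R\to[0,\infty)$.

(a) If $\varphi$ is $(n+1)$-monotone, then every policy $\pi\propto\pi_{\rm ref}\,\varphi\bigl(\sum_i\nu_i\widehat f_i-\tau(x)\bigr)$ with all $\nu_i\ge0$ is in $\Pi_{\rm mix}$.

(b) Otherwise, there are a reference policy and estimates for which $\pi\propto\pi_{\rm ref}\,\varphi(\sum_i\widehat f_i)$ is not in $\Pi_{\rm mix}$.

**Lemma 2 (Two families of links).**

(a) For $p>0$, the function $s_+^p$ is $(n+1)$-monotone if and only if $p\ge n$.

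(b) For $a>0$ and $\gamma\ge0$, the inverse of $w\mapsto a\log w+\gamma w^{1/n}$ is $(n+1)$-monotone.

The proofs are in Appendix A.

**Remark 1 (Divergences that survive).** The penalty $\mathbb E_{\rm ref}w_\pi^\alpha$ with $\alpha>1$ has link $s_+^{1/(\alpha-1)}$. Its joint optimum is therefore always a mixture of stepwise runs exactly when $\alpha\le1+1/n$. In particular, $\chi^2$ regularization is compatible with one safety constraint but not with two. This is consistent with Remark 1 of [1], which concerns a single run.

### 4.2 Two Robust Policies

For an integer $k\ge1$, define
$$\varepsilon_k=\frac{C^{1/(k+1)}-1}{\delta^{-2/(k+1)}-1},\qquad P_k(u)=\sum_{j=1}^k\frac{u^j}{j!}.$$

The first policy does not require the multipliers. Let $\mathcal B_k=\{\pi:\mathbb E_{\rm ref}w_\pi^{1+1/k}\le C^{1/k}\}$ and
$$\widehat\pi_k=\arg\max\Bigl\{\widehat R(\pi):\ \pi\in\mathcal B_k,\ \sum_{i=1}^n[b_i-\widehat G_i(\pi)]_+\le4\varepsilon_k\Bigr\}.\tag{1}$$

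The second uses $\widehat h=\widehat f_0+\sum_{i\ge1}\lambda_i^\star\widehat f_i$. Its link is exponential up to the value $C$ and continues as a Taylor polynomial:
$$\varphi_k(s)=\int_{-\infty}^{\log C}e^t\,\frac{(s-t)_+^k}{k!}\,dt=\begin{cases}e^s,&s\le\log C,\\ C\bigl(1+P_k(s-\log C)\bigr),&s>\log C.\end{cases}\tag{2}$$
Set $\widetilde\pi_k=\pi_{\rm ref}\,\varphi_k\bigl((\widehat h-\tau(x))/\beta\bigr)$, where $\tau(x)$ normalizes. With $\varphi_\infty=\exp$ and $P_\infty(u)=e^u-1$, the policy $\widetilde\pi_\infty$ is SACPO with the correct multipliers.

## 5 Theoretical Results

**Theorem 2 (Upper bounds).** On every instance,
$$\mathrm{Err}(\widehat\pi_k)\le12\,\varepsilon_k\quad(1\le k<\infty),\qquad\mathrm{Gap}(\widetilde\pi_k)\le2C\delta^2P_k(2/\beta)\quad(1\le k\le\infty).$$
Moreover, $\widehat\pi_n,\widetilde\pi_n\in\Pi_{\rm mix}$ and $\widetilde\pi_\infty\in\Pi_{\rm step}$.

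Joint alignment is free to use $k=1$ for every $n$. This gives the bounds $12\sqrt C\delta$ and $4C\delta^2/\beta$. Stepwise alignment has to pay for degree $n$, as the next theorem shows. Let $c=1/3000$.

**Theorem 3 (Lower bound for mixtures).** Let $n\ge1$, $8\le C\le\delta^{-2}$ and $\beta\log C\le1/16$. There is a single-prompt instance on which every $\pi\in\Pi_{\rm mix}$ satisfies
$$\mathrm{Err}(\pi)\ge\mathrm{Gap}(\pi)\ge c\,\min\bigl\{\varepsilon_n,\ C\delta^2P_n(c/\beta)\bigr\}.$$
If $\beta\log C\le c\,\varepsilon_n$, the right-hand side can be replaced by $c\,\varepsilon_n$.

**Theorem 4 (Lower bound for a single run).** Let $n\ge1$, $8\le C\le\delta^{-2}$ and $\beta\log C\le1/16$. There is a single-prompt instance on which every $\pi\in\Pi_{\rm step}$ satisfies
$$\mathrm{Err}(\pi)\ge\mathrm{Gap}(\pi)\ge c\,\min\bigl\{\beta,\ C\delta^2e^{c/\beta}\bigr\}.$$

Appendices B and C contain the proofs. The idea of Theorem 3 is to split each response's total score uniformly among the metrics. For any stepwise mixture, the $n$-th root of the average density ratio is then essentially convex in the reciprocal of the total score. A good policy must prefer the best responses to slightly worse ones, which forces a steep slope. Convexity extends that slope to rare responses whose scores are overestimated.

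When $\beta\log C\le c\,\varepsilon_n$, Theorems 2 and 3 give
$$c\,\varepsilon_n\ \le\ \sup_{\text{instances}}\ \min_{\pi\in\Pi_{\rm mix}}\mathrm{Err}(\pi)\ \le\ 12\,\varepsilon_n,$$
uniformly in $n$, $C$ and $\delta$. For fixed $n$, the rate $\varepsilon_n$ is of order $(C\delta^2)^{1/(n+1)}$. As $n\to\infty$, it tends to $\log C/\log(1/\delta^2)$.

**Remark 2 (One constraint).** For $n=1$ and $\beta\log C\le c\,\varepsilon_1$, mixtures are rate-optimal among all algorithms, by a standard argument (compare [3, Proposition 2.3]). Take $J=\lfloor C\rfloor$ equally likely responses, zero estimates and slack constraints. Give one unknown response reward $\sqrt J\delta$ and the rest reward zero. For any algorithm, some choice of that response gives expected error at least $(1-1/J)\sqrt J\delta-\beta\log J\ge\sqrt C\delta/2$.

**Remark 3 (Mixing can help exponentially).** Let $n=1$, $\beta\log C\le1/16$ and $C\delta^2=\beta e^{-c/\beta}$. On the instance of Theorem 4, every single run has gap at least $c\beta$. The mixture $\widetilde\pi_1$ has gap at most $4e^{-c/\beta}$.

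**Remark 4 (The errors are hard to detect).** In the hard instances, the estimates are exact outside a set of reference mass $\delta^2$. A dataset with at most $1/(2\delta^2)$ responses drawn from $\pi_{\rm ref}$ misses this set with probability at least $1/2$. The estimates then fit the feedback exactly as well as the true metrics do.

## 6 Conclusion

For monotone stages acting on given estimates, the exponential factor in the analysis of SACPO is a cost of stepwise training itself. Changing the divergence, order or number of stages does not remove it. Mixing runs replaces it by a polynomial whose optimal degree is the number of safety constraints.

**Limitations.** The lower bounds do not cover stages that use more information about a response than one estimated score, such as an uncertainty bonus. They also do not cover nonmonotone stages or the averaging of neural network weights. The mixtures in Theorem 2 are tuned using all estimates, and we do not claim that they are efficient to compute. The bounds involving $P_n$ or an exponential match only up to a constant rescaling of $\beta$.

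**Broader impacts.** Adding safety stages can increase worst-case sensitivity to responses that several metrics overrate at once. Such responses are a natural target for evaluation.

# Appendix

## A Proofs for Section 4

**Proof of Lemma 1.** On a finite set of reals, a nonnegative nondecreasing function is a nonnegative combination of functions $\mathbf 1\{\cdot\ge t\}$. Expanding the product in Definition 1 gives the representation for $\Pi_{\rm step}$, and hence for $\Pi_{\rm mix}$.

Conversely, the representation writes each $\pi(\cdot\mid x)$ as a mixture of the conditional distributions $\pi_{\rm ref}(\cdot\mid x,\widehat f\ge t)$. Drawing $t$ independently for each prompt expresses $\pi$ as a mixture of stepwise threshold policies. There are finitely many such policies. ∎

**Proof of Theorem 1.** (a) Fix $x$ and let $V_i$ be the set of values of $\widehat f_i(x,\cdot)$. On the grid $\prod_iV_i$, put $\Phi(z)=\varphi(\sum_i\nu_iz_i-\tau(x))$. Let $\nabla_i$ be the backward difference in coordinate $i$, with $\nabla_i\Phi(z)=\Phi(z)$ when $z_i=\min V_i$. Telescoping in each coordinate gives
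$$\Phi(z)=\sum_t(\nabla_0\cdots\nabla_n\Phi)(t)\,\mathbf 1\{z\ge t\}.$$
Each coefficient is a value of $\varphi$, or a difference of $\varphi$ of order at most $n+1$ with nonnegative steps. It is therefore nonnegative, and Lemma 1 applies.

(b) Suppose $\Delta_{d_1}\cdots\Delta_{d_j}\varphi(s)<0$ with $j\le n+1$. Take one prompt and the uniform reference policy on $\{0,1\}^j$. Set $\widehat f_0=s+d_1y_1$ and $\widehat f_{i-1}=d_iy_i$ for $2\le i\le j$, and let the other estimates be zero. The policy $\pi$ is well defined, because $\varphi(\sum_i\widehat f_i)$ is not identically zero.

The functional $v\mapsto\sum_y(-1)^{j-|y|}v(y)$ is negative at $w_\pi$. At each threshold indicator it factors into nonnegative terms. By Lemma 1, $\pi\notin\Pi_{\rm mix}$. ∎

**Proof of Lemma 2.** (a) If $p\ge n$, the derivatives of $s_+^p$ of orders $0,\dots,n$ are nonnegative and nondecreasing, the last being understood almost everywhere. Integrating them shows that all differences of order at most $n+1$ are nonnegative.

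If $p<n$, the function $\Delta_1^n(s_+^p)$ equals $1$ at $s=1-n$ and tends to $0$ as $s\to\infty$. It is not nondecreasing, so some difference of order $n+1$ is negative.

(b) For $\gamma=0$ the inverse is an exponential. For $\gamma>0$, substitute $v=\gamma w^{1/n}/(na)$. Up to a positive factor and an increasing affine change of argument, the inverse is $\omega(s)^n$, where $\omega+\log\omega=s$. For $0<z<n$, the substitution $s=v+\log v$ gives
$$\int_{\mathbb R}\omega(s)^ne^{-zs}ds=\int_0^\infty v^{n-z}e^{-zv}(1+1/v)\,dv=n\,\Gamma(n-z)\,z^{z-n-1}.$$

There is a real random variable $S$, a totally skewed $1$-stable variable, with $\mathbb Ee^{-zS}=z^z$ for all $z>0$ [14, Proposition 1.2.12]. Let $W\sim\mathrm{Gamma}(n,1)$ be independent of $S$, and put $T=S+\log W$. By Tonelli's theorem,
$$\int_{\mathbb R}\mathbb E(s-T)_+^n\,e^{-zs}ds=\frac{n!}{z^{n+1}}\cdot z^z\,\frac{\Gamma(n-z)}{\Gamma(n)}=n\,\Gamma(n-z)\,z^{z-n-1}.$$

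Uniqueness of two-sided Laplace transforms gives $\omega(s)^n=\mathbb E(s-T)_+^n$ almost everywhere. The right side is nondecreasing and convex, so it is finite and continuous, and equality holds everywhere. Part (a) completes the proof. ∎

## B Proof of Theorem 2

### B.1 Preliminary Lemma

**Lemma 3.** Every $\pi\in\mathcal B_k$ satisfies $\mathbb E_\pi U\le4\varepsilon_k$.

*Proof.* Put $M=k+1$ and $w=w_\pi$. For $t>0$, Young's inequality and $U\le1$ give
$$Mw(1+tU)\le kw^{1+1/k}+(1+tU)^M\le kw^{1+1/k}+1+MtU+U^2(1+t)^M.$$
Choose $t$ so that $\delta^2(1+t)^M=C^{1/k}$, and take $\mathbb E_{\rm ref}$. This yields
$$\mathbb E_\pi U\le\delta+\frac{M(C^{1/k}-1)+1}{Mt}\le\delta+\frac{3(C^{1/k}-1)}{2t},$$
where we used $M(C^{1/k}-1)\ge\log C\ge2$.

Let $D=C^{1/(kM)}\ge1$. Then $t=D\delta^{-2/M}-1\ge D(\delta^{-2/M}-1)$. Since $1/k\le2/M$,
$$C^{1/k}-1\le C^{1/k}(1-C^{-2/M})\le2C^{1/k}(1-C^{-1/M})=2D(C^{1/M}-1).$$
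Hence $\mathbb E_\pi U\le\delta+3\varepsilon_k$.

Finally, $v\mapsto v^{2/M}$ is concave and $2\le\sqrt C\le1/\delta$. Comparing its chords from $v=1$ gives $\varepsilon_k\ge(\sqrt C-1)/(1/\delta-1)\ge\delta$. ∎

### B.2 The Policy $\widehat\pi_k$

**Error bound.** We have $\mathbb E_{\rm ref}w_{\pi^\star}^{1+1/k}=\mathbb E_{\pi^\star}w_{\pi^\star}^{1/k}\le C^{1/k}$, so $\pi^\star\in\mathcal B_k$. By Lemma 3,
$$\sum_i[b_i-\widehat G_i(\pi^\star)]_+\le\mathbb E_{\pi^\star}U\le4\varepsilon_k.$$
Thus $\pi^\star$ is feasible in (1). The feasible set is compact and convex and $\widehat R$ is strictly concave, so the maximizer exists and is unique. Optimality and feasibility give
$$[R(\pi^\star)-R(\widehat\pi_k)]_+\le\mathbb E_{\pi^\star}|\widehat f_0-f_0|+\mathbb E_{\widehat\pi_k}|\widehat f_0-f_0|,$$
$$\sum_{i\ge1}[b_i-G_i(\widehat\pi_k)]_+\le4\varepsilon_k+\sum_{i\ge1}\mathbb E_{\widehat\pi_k}|\widehat f_i-f_i|.$$
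Adding these and applying Lemma 3 twice gives $\mathrm{Err}(\widehat\pi_k)\le12\varepsilon_k$.

**Membership for $k=n$.** Write $F_0=\widehat R$ and $F_i=\widehat G_i$ for $i\ge1$. Fix positive weights $\nu_0,\dots,\nu_n$, and let $\pi_\nu$ maximize $\sum_i\nu_iF_i$ over $\mathcal B_n$.

The policy $\pi_{\rm ref}$ satisfies the constraint defining $\mathcal B_n$ strictly, so that constraint has a Lagrange multiplier. The entropy term forces $\pi_\nu$ to have full support. Stationarity therefore gives $\gamma\ge0$ and $\tau(x)$ such that
$$\sum_i\nu_i\widehat f_i-\tau(x)=\nu_0\beta\log w_{\pi_\nu}+\gamma\,w_{\pi_\nu}^{1/n}.$$
By Lemma 2(b) and Theorem 1, $\pi_\nu$ lies in the compact convex set $\mathcal Q=\mathcal B_n\cap\Pi_{\rm mix}$. Consequently,
$$\max_{\pi\in\mathcal Q}\sum_i\nu_i\bigl(F_i(\pi)-F_i(\widehat\pi_n)\bigr)\ge0.$$

By continuity, this holds for all $\nu$ in the probability simplex. The sum is concave in $\pi$ and linear in $\nu$. The minimax theorem gives $\pi'\in\mathcal Q$ with $F_i(\pi')\ge F_i(\widehat\pi_n)$ for every $i$. This policy is feasible and optimal in (1), so uniqueness gives $\widehat\pi_n=\pi'\in\Pi_{\rm mix}$.

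### B.3 The Policy $\widetilde\pi_k$

By (2) and Lemma 2(a), $\varphi_n$ is $(n+1)$-monotone, so $\widetilde\pi_n\in\Pi_{\rm mix}$. The exponential factors over the metrics, so $\widetilde\pi_\infty\in\Pi_{\rm step}$.

For each $k\le\infty$, $\varphi_k$ is convex and $0<\varphi_k'\le\varphi_k$. Write $w=w_{\widetilde\pi_k}=\varphi_k(s)$ and $w^\star=w_{\pi^\star}=\varphi_k(s^\star)$, where $s^\star=\log w^\star\le\log C$. Since $\log\varphi_k$ is increasing and $1$-Lipschitz,
$$\mathrm{KL}(\widetilde\pi_k\|\pi^\star)\le\mathbb E_{\rm ref}\bigl[(w-w^\star)\log(w/w^\star)\bigr]\le I:=\mathbb E_{\rm ref}\bigl[(w-w^\star)(s-s^\star)\bigr].$$

Let $d=(\widehat h-h)/\beta$, so that $|d|\le U/\beta$. The quantity $s-s^\star-d$ depends only on $x$, and both policies are normalized. Hence $I=\mathbb E_{\rm ref}[(w-w^\star)d]$.

Where $|s-s^\star|\ge2|d|$, we have $(w-w^\star)d\le\frac12(w-w^\star)(s-s^\star)$. Elsewhere, convexity and $s^\star\le\log C$ give
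$$|w-w^\star|\le\varphi_k(\log C+2|d|)-\varphi_k(\log C)=C\,P_k(2|d|).$$
Using $P_k(2U/\beta)\le U\,P_k(2/\beta)$, we obtain
$$I\le\frac I2+\frac{C\delta^2}{\beta}P_k(2/\beta).$$
Therefore $\mathrm{Gap}(\widetilde\pi_k)\le\beta I\le2C\delta^2P_k(2/\beta)$. ∎

## C Proofs of Theorems 3 and 4

### C.1 The Hard Instance

Let $\ell=\min\{n,\frac12\log C\}\ge1$ and $N_1=\lfloor1/(16\beta\ell)\rfloor$. The condition $\beta\log C\le1/16$ implies
$$\beta\le1/32,\qquad N_1\ge2,\qquad N_1\ge1/(32\beta\ell).$$
Fix an integer $N$ with $2\le N\le N_1$.

There is one prompt. The responses are the vectors $z\in\mathbb Z_{\ge0}^{n+1}$ whose coordinate sum takes one of the four values below. The reference policy is uniform within each class. Set $\widehat f_i(z)=z_i/(2Nn)$. Let $f_i=\widehat f_i$ outside $\mathsf T$ and $f_i=0$ on $\mathsf T$.

| Class | $\sum_iz_i$ | Reference mass | $\sum_i\widehat f_i$ | $h=\sum_if_i$ |
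|---|---|---|---|---|
| Trap $\mathsf T$ | $2Nn$ | $\delta^2$ | $1$ | $0$ |
| Good $\mathsf G$ | $Nn$ | $1/C$ | $\frac12$ | $\frac12$ |
| Lower $\mathsf L$ | $(N-1)n$ | $e^\ell/C$ | $\frac12-\frac1{2N}$ | $\frac12-\frac1{2N}$ |
| Null | $0$ | remainder | $0$ | $0$ |

The remainder is positive, because the first three masses total at most $(2+\sqrt C)/C<1$.

Let $\pi^\star\propto\pi_{\rm ref}\,e^{h/\beta}$ and $b_i=G_i(\pi^\star)$. This policy maximizes the Lagrangian with all multipliers equal to one, and it meets every constraint with equality. It is therefore optimal, with $\lambda_i^\star=1$.

By symmetry, $b_i\le1/(2(n+1))$. The response $(0,N,\dots,N)$ has $f_i=1/(2n)>b_i$ for all $i\ge1$, so Assumption 1 holds.

We have $U=\mathbf 1_{\mathsf T}$. The normalizer of $\pi^\star$ is at least $e^{1/(2\beta)}/C$, so
$$w_{\pi^\star}\le Ce^{(h-1/2)/\beta}\le C.\tag{3}$$
Thus Assumption 2 holds.

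Put $\kappa=1/(2N\beta)\ge8\ell$. From (3), $C\le e^{1/(16\beta)}$ and $N\ge2$, we get
$$\pi^\star(\mathsf G^c)\le e^{\ell-\kappa}+Ce^{-1/(2\beta)}\le2e^{\ell-\kappa}.\tag{4}$$

### C.2 Preliminary Lemmas

For a policy $\pi$ and a nonempty set $A$ of responses, write $K_A=\pi(A)/\pi_{\rm ref}(A)$.

**Lemma 4 (Cost of the trap).** If $A\subseteq\mathsf T$ and $K_A\ge C/2$, then $\mathrm{Gap}(\pi)\ge\pi(A)/4$.

*Proof.* Let $p=\pi(A)$ and $q=\pi^\star(A)$. By (3), $p/q\ge e^{1/(2\beta)}/2$. Data processing and $(1-p)\log(1-p)\ge-p$ give
$$\mathrm{KL}(\pi\|\pi^\star)\ge p\log(p/q)-p\ge p\Bigl(\frac1{2\beta}-\log2-1\Bigr)\ge\frac p{4\beta}.\qquad∎$$

**Lemma 5 (Convexity).** Let $\theta=4N/(N+1)^2$. Every $\pi\in\Pi_{\rm mix}$ satisfies
$$K_{\mathsf G}^{1/n}\le(1-\theta)K_{\mathsf L}^{1/n}+\theta K_{\mathsf T}^{1/n}.$$

*Proof.* By Lemma 1, $w_\pi(z)=\sum_ta_t\mathbf 1\{z\ge t\}$ with $a_t\ge0$. We may take $t\in\mathbb Z_{\ge0}^{n+1}$.

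Fix $t$ and put $\sigma=\sum_it_i$. There are $\binom{L+n}{n}$ vectors with coordinate sum $L\ge1$. The number of them with $z\ge t$ is $\binom{L-\sigma+n}{n}$ if $\sigma\le L$, and zero otherwise. Their fraction is
$$q_t(L)=\prod_{j=1}^n\Bigl(1-\frac\sigma{L+j}\Bigr)_+.$$
Consequently,
$$\Bigl(1-\frac\sigma L\Bigr)_+\le q_t(L)^{1/n}\le\Bigl(1-\frac\sigma{L+n}\Bigr)_+.$$

The choice of $\theta$ gives
$$\frac1{(N+1)n}=\frac{1-\theta}{(N-1)n}+\frac\theta{2Nn}.$$
Since $v\mapsto(1-\sigma v)_+$ is convex,
$$q_t(Nn)^{1/n}\le(1-\theta)\,q_t((N-1)n)^{1/n}+\theta\,q_t(2Nn)^{1/n}.$$
For the class with coordinate sum $L$, we have $K=\sum_ta_tq_t(L)$. Minkowski's inequality with exponent $n$ and weights $a_t$ proves the claim. ∎

**Lemma 6 (Trade-off).** Every $\pi\in\Pi_{\rm mix}$ satisfies
$$\mathrm{Gap}(\pi)\ge\frac18\min\Bigl\{\frac1N,\ C\delta^2\Bigl(1+\frac{N\ell}{32n}\Bigr)^n\Bigr\}.$$

*Proof.* Suppose first that $\pi(\mathsf G)\le1/2$. Data processing, (4) and $\kappa\ge8\ell\ge8$ give
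$$\mathrm{KL}(\pi\|\pi^\star)\ge\tfrac12(\kappa-\ell-\log2)-\log2\ge\kappa/4.$$
Thus $\mathrm{Gap}(\pi)\ge1/(8N)$.

Suppose now that $\pi(\mathsf G)>1/2$. Then $K_{\mathsf G}>C/2$ and $K_{\mathsf L}\le Ce^{-\ell}/2\le e^{-\ell}K_{\mathsf G}$. By Lemma 5,
$$\Bigl(\frac{K_{\mathsf T}}{K_{\mathsf G}}\Bigr)^{1/n}\ge1+\frac{1-\theta}\theta\bigl(1-e^{-\ell/n}\bigr)\ge1+\frac N{16}\cdot\frac\ell{2n}.$$
Here we used $(1-\theta)/\theta=(N-1)^2/(4N)\ge N/16$ and $\ell\le n$. Lemma 4 with $A=\mathsf T$ gives $\mathrm{Gap}(\pi)\ge\delta^2K_{\mathsf T}/4$, which yields the second term. ∎

### C.3 Proof of Theorem 3

Let $u=(C\delta^2)^{-1/m}\ge1$ and $a=1-C^{-1/m}$. Then $\varepsilon_n=a/(u-1+a)$, which implies
$$\varepsilon_n\le1/u\le1\qquad\text{and}\qquad u\le1+a/\varepsilon_n.$$
Also, $a\le\min\{1,(\log C)/m\}\le2\ell/n$.

Put $N_0=\lceil64/\varepsilon_n\rceil\le65/\varepsilon_n$, and use the instance with $N=\min\{N_0,N_1\}$.

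*Case $N_0\le N_1$.* We have
$$C\delta^2\Bigl(1+\frac{N_0\ell}{32n}\Bigr)^n\ge C\delta^2\Bigl(1+\frac a{\varepsilon_n}\Bigr)^n\ge u^{-m}u^n=\frac1u\ge\varepsilon_n.$$
Lemma 6 gives $\mathrm{Gap}(\pi)\ge\varepsilon_n/520$. This case applies whenever $\beta\log C\le c\,\varepsilon_n$, since then $1/(16\beta\ell)\ge375/\varepsilon_n\ge N_0$.

*Case $N_1<N_0$.* Now $1/N\ge\varepsilon_n/65$ and $N\ell/32\ge1/(1024\beta)$. For $1\le j\le n$,
$$\binom njn^{-j}\ge j^{-j}\ge\frac{e^{-j}}{j!}.$$
Hence $(1+v/n)^n\ge P_n(v/e)$ for all $v\ge0$. Since $1024e<3000$, Lemma 6 gives
$$\mathrm{Gap}(\pi)\ge\min\Bigl\{\frac{\varepsilon_n}{520},\ \frac{C\delta^2}8P_n(c/\beta)\Bigr\}.\qquad∎$$

### C.4 Proof of Theorem 4

It suffices to treat $n=1$. Further constraints can be given $f_i=\widehat f_i=0$ and $b_i=-1$, which changes neither $\pi^\star$ nor $\Pi_{\rm step}$.

Use the instance of Appendix C.1, where now $\ell=1$, with $N=N_1\ge1/(32\beta)$. The classes $\mathsf L$, $\mathsf G$ and $\mathsf T$ have $N$, $N+1$ and $2N+1$ points. Write $w_\pi(z)=A_0(z_0)A_1(z_1)$ with nonnegative nondecreasing factors.

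If $\mathrm{KL}(\pi\|\pi^\star)\ge1/60$, the claim holds. Assume otherwise. By Pinsker's inequality and (4), the total variation distance from $\pi$ to the uniform distribution on $\mathsf G$ is at most
$$1/\sqrt{120}+2e^{-7}<1/10.$$
So at most $(N+1)/5$ points of $\mathsf G$ have $\pi(z)<1/(2(N+1))$. Likewise, at most $N/5$ points of $\mathsf L$ have $\pi(z)>1/(2N)$.

Since $(2N+1)/5\le N/2$, at least $N/2$ indices $j\in\{1,\dots,N\}$ satisfy both
$$A_0(j)A_1(N-j)\ge\frac C2\qquad\text{and}\qquad A_0(j-1)A_1(N-j)\le\frac C{2e}.$$
At each such index, $A_0(j)\ge e\,A_0(j-1)$. Let $j_0$ be the smallest one. Monotonicity gives
$$w_\pi(N,N)\ge e^{N/2-1}A_0(j_0)A_1(N-j_0)\ge\frac C2\,e^{N/2-1}.$$

The response $(N,N)$ lies in $\mathsf T$ and has reference mass $\delta^2/(2N+1)$. Lemma 4 and $2N+1\le8e^{N/4}$ yield
$$\mathrm{Gap}(\pi)\ge\frac{C\delta^2e^{N/2-1}}{8(2N+1)}\ge\frac{C\delta^2e^{N/4}}{64e}\ge\frac{C\delta^2}{200}\,e^{1/(128\beta)}.\qquad∎$$
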